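# A Short Proof of the Non-Asymptotic Bounds for Autoregressive Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the fitting of a finite order autoregression to a stationary Gaussian process with exponentially decaying AR(∞) coefficients. Goldenshluger and Zeevi (2001) bounded the risk of the regularized least squares estimator by means of mixing coefficients, cumulants and large deviations. We give a short, self-contained proof of their theorem. It rests on one fixed moment of a sum of independent random variables and one deterministic inequality for the inverse Gram matrix. The resulting bound is sharper than theirs, and the only condition on the sample size $n$ and the order $d$ is $n\ge 2d^4$. Their lower bound and prediction bound are also recovered.

## 1 Introduction

A linear stationary process is often modeled by an autoregression (AR) whose order grows with the sample size. Goldenshluger and Zeevi (2001), referred to below as GZ, gave a finite sample minimax analysis of this method. Their main theorem bounds the mean squared error of the regularized least squares estimator uniformly over a class of Gaussian processes with analytic transfer functions.

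The difficulty lies in the inverse of the sample covariance matrix. GZ estimate the mixing coefficients of the process through polynomial approximation of its spectral density. They then apply two results of Saulis and Statulevičius (1991), first to bound cumulants and then to obtain exponential inequalities for the sample covariances. Two boundary matrices need a further exponential inequality, and the noise term is handled by Burkholder's inequality. Nardi and Rinaldo (2011) use the same mixing and cumulant tools for the Lasso.

Other methods have since been developed for system identification. Simchowitz *et al.* (2018) use small-ball estimates, and González and Rojas (2020) use martingale and $\chi^2$ tail bounds. Ziemann (2022) gives an elementary treatment of the smallest eigenvalue through a Laplace transform and coverings of the sphere, followed by a self-normalized martingale inequality for the noise. These are high probability results for correctly specified finite order models. The GZ theorem concerns the expected error in a truncated model.

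Closest to our argument is the work on negative moments of sample covariance matrices by Bhansali and Papangelou (1991) and Ing and Wei (2003); see Huang, Ing and Yu (2023) for further references. Ing and Wei consider ordinary least squares for a fixed process and large $n$. They obtain a rough bound on the inverse by a covering argument, and improve it using moments of the deviation of the sample covariance matrix from its mean. We borrow this principle of improving a rough bound by moments.

Our observation is that, in the setting of GZ, this takes a single line. The regularized Gram matrix $H$ satisfies $H\succeq I$, and its mean is at least a multiple of $nI$. These two facts give, for every realization,
$$
|H^{-1}|\le K\Big(\frac1n+\frac{|H-EH|^4}{n^4}\Big),
$$
where $|\cdot|$ is the operator norm. An entrywise estimate shows that the second term is of order $d^4/n^2$, and the hypotheses of GZ already force $d^4\le n$. The same entrywise estimate handles the noise term. No mixing coefficient, exponential inequality, covering or martingale inequality is needed.

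We keep from GZ the decomposition of the estimation error and the use of $H\succeq I$. The entrywise estimate is classical [cf. Whittle (1960), Findley and Wei (1993)], and we prove it in full.

Section 2 recalls the framework and the GZ theorem. Section 3 states the results, and Section 4 contains some comments. The whole proof of the main theorem is in Appendices A and B.1. The remaining appendices prove the companion results.

## 2 Minimax framework and overview of results

Fix $\rho>1$ and $0<l<1<L$. The class $\mathcal H=\mathcal H_\rho(l,L)$ consists of the stationary processes
$$
X_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad \psi_0=1,\qquad EX_t^2=1,
$$
with independent $N(0,\sigma^2)$ innovations $\varepsilon_t$, for which $\Psi(z)=\sum_j\psi_jz^j$ is analytic in a neighborhood of the disc $|z|\le\rho$ and satisfies $l\le|\Psi(z)|\le L$ on that disc. Note that $\sigma^2\le1$. Writing $1/\Psi(z)=1-\sum_{j\ge1}\phi_jz^j$, we have
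$$
X_t=\sum_{j\ge1}\phi_jX_{t-j}+\varepsilon_t. \tag{1}
$$

We write $|\cdot|$ for the Euclidean norm of a vector or sequence and for the operator norm of a matrix. For a random object $\xi$ of any of these kinds, $\|\xi\|_p=(E|\xi|^p)^{1/p}$. The letter $K$ denotes positive constants, not always the same, that depend only on $l$, $L$ and the order of the moment being estimated. They never depend on $\rho$, $n$ or $d$.

The risks of an estimator $\hat\phi$ and of a predictor $\hat X_{n+1}$, both based on $X_1,\dots,X_n$, are
$$
\mathcal R_m[\hat\phi]=\sup_{\mathcal H}\|\hat\phi-\phi\|_2,\qquad
\mathcal R_p[\hat X_{n+1}]=\sup_{\mathcal H}\big[E(\hat X_{n+1}-X_{n+1})^2-\sigma^2\big].
$$
The minimax risk is $\mathcal R_m^*=\inf_{\hat\phi}\mathcal R_m[\hat\phi]$.

Put $M=1+L\rho/(l(\rho-1))$ and $r=1+1/\ln\rho$. Theorem 1 of GZ states that there are absolute constants $c_1,c_2$ such that, if
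$$
\frac{n}{(\ln n)^5}\ge c_1d(rM)^5,\qquad \sqrt{\frac n{\ln n}}\ge c_2(L/l)^2d^2\sqrt{rM}, \tag{2}
$$
then the estimator (4) below satisfies
$$
\mathcal R_m[\hat\phi]\le K\left(\frac1{n(\rho-1)}+\frac{\sqrt d}{\rho^d(\rho-1)}+\sqrt{\frac dn}\right). \tag{3}
$$

We prove a smaller bound under a weaker condition. The upper and lower bounds of GZ on the minimax risk differ by the factor $(\rho/(\rho-1))^2$. Ours agree up to constants that are free of $\rho$.

## 3 Main results

Fix an integer $d\ge1$. Let $y=(X_1,\dots,X_n)'$, and let $Z$ be the $n\times d$ matrix with rows $Z_t'=(X_{t-1},\dots,X_{t-d})$. As in GZ, entries $X_s$ with $s\le0$ are replaced by zero. The proofs also apply if these entries are retained. The regularized least squares estimator is
$$
H=Z'Z+I_d,\qquad \hat\theta=H^{-1}Z'y,\qquad \hat\phi=(\hat\theta_1,\dots,\hat\theta_d,0,0,\dots). \tag{4}
$$

### 3.1 Accuracy of AR approximation

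**Theorem 1** *Let $n\ge2d^4$. For every $q\ge2$ and every process in $\mathcal H_\rho(l,L)$,*
$$
\|\hat\phi-\phi\|_q\le K\left(\rho^{-d-1}+\sqrt{\frac dn}\right). \tag{5}
$$

**Remark 1** This contains the GZ theorem, with any $c_1$ and any $c_2\ge2$. Indeed, $L/l$, $r$ and $M$ all exceed one, so for $n\ge2$ the second condition in (2) gives $n\ge4d^4\ln n\ge2d^4$. Since $\rho^{-d-1}\le\sqrt d\,\rho^{-d}/(\rho-1)$, the case $q=2$ of (5) implies (3).

The order $d_*=\lfloor\ln n/(2\ln\rho)\rfloor$ satisfies $\rho^{-d_*-1}\le n^{-1/2}$, which gives the following.

**Corollary 1** *If $d_*\ge1$ and $n\ge2d_*^4$, then the estimator of order $d_*$ satisfies*
$$
\mathcal R_m[\hat\phi]\le K\sqrt{\frac{\ln n}{n\ln\rho}}.
$$

The first assertion of the next theorem is Theorem 2 of GZ. The second shows that Corollary 1 is sharp in $\rho$ as well as in $n$.

**Theorem 2** *If $\ln n\ge2\ln\rho$, then*
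$$
\mathcal R_m^*\ge K\,\frac{\rho-1}{\rho}\sqrt{\frac{\ln n}{n\ln\rho}}. \tag{6}
$$
*If also $n\ge d_*^4$, the factor $(\rho-1)/\rho$ can be omitted.*

### 3.2 Prediction via AR approximation

Following GZ, compute $\hat\theta$ from the first $\lfloor n/2\rfloor$ observations and put $\hat X_{n+1}=\hat\theta'Z_{n+1}$.

**Theorem 3** *If $n\ge4d^4$, then*
$$
\mathcal R_p[\hat X_{n+1}]\le K\Big(\rho^{-2d-2}+\frac dn\Big)\big(1+d\rho^{-2d-2}\big). \tag{7}
$$
*For $d=d_*$ the right hand side is at most $K\ln n/(n\ln\rho)$.*

Theorem 3 of GZ assumes (2) and $n>4d$, which together give $n\ge4d^4$. Its conclusion follows from (7) by the comparison in Remark 1.

## 4 Discussion

1. GZ remark that their exponential inequalities exclude polynomially decaying coefficients. Our proof of Theorem 1 uses the rate of decay only to evaluate the tail of $\phi$. Consider any unit variance Gaussian process (1) with summable coefficients whose spectral density satisfies $B^{-1}\le2\pi f\le B$. Then (9) below holds, and it gives $|\phi|^2\le BE(X_t-\varepsilon_t)^2\le B$. The same proof therefore yields, for $n\ge2d^4$,
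$$
\|\hat\phi-\phi\|_q\le C(B,q)\Big[\Big(\sum_{j>d}\phi_j^2\Big)^{1/2}+\sqrt{d/n}\Big].
$$

2. The regularization and the condition $n\ge2d^4$ are used only in Lemma 3. A somewhat longer argument, given in Appendix C, provides a substitute for that lemma. It is not needed for any result in Section 3.

**Proposition 1** *Let $p\ge d$ be an integer and let $n\ge8pd$. For every process in $\mathcal H_\rho(l,L)$, the matrix $Z'Z$ is almost surely invertible and*
$$
\|(Z'Z)^{-1}\|_p\le\frac{8(L/l)^2}{n}.
$$

Taking $p=\max\{d,\lceil2q\rceil\}$ shows that (5) holds as soon as $n\ge8pd$, both for (4) and for ordinary least squares. In the latter case $H=Z'Z$, and the term $-\theta$ disappears from the right hand side of (12).

## A Preliminary results

Let $\xi$ be a random vector or matrix with entries $\xi_i$. Since $|\xi|^2\le\sum_i\xi_i^2$, the triangle inequality for $\|\cdot\|_{p/2}$ gives
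$$
\|\xi\|_p^2\le\sum_i\|\xi_i\|_p^2,\qquad p\ge2. \tag{8}
$$
From now on $B=(L/l)^2$.

**Lemma 1** *Let $(X_t)\in\mathcal H_\rho(l,L)$. For every summable real sequence $c$ and every integer $k\ge0$,*
$$
B^{-1}|c|^2\le E\Big(\sum_tc_tX_t\Big)^2\le B|c|^2, \tag{9}
$$
$$
\sum_{j>k}\phi_j^2\le l^{-2}\rho^{-2k-2},\qquad \sum_{j>k}\psi_j^2\le L^2\rho^{-2k-2}. \tag{10}
$$

**Proof** Let $f$ be the spectral density. Since $EX_t^2=1$, the function $2\pi f(\lambda)$ equals $|\Psi(e^{i\lambda})|^2$ divided by its average over $\lambda$. Hence $B^{-1}\le2\pi f\le B$. The variance in (9) is $\int_{-\pi}^\pi|\sum_tc_te^{it\lambda}|^2f(\lambda)\,d\lambda$, so (9) follows from Parseval's identity. The same identity on the circle $|z|=\rho$ gives $\sum_j\phi_j^2\rho^{2j}\le l^{-2}$ and $\sum_j\psi_j^2\rho^{2j}\le L^2$, which imply (10). ■

### A.1 A moment inequality for sample covariances

**Lemma 2** *Let $U,V$ be centered, jointly Gaussian vectors in $\mathbf R^n$, each with covariance matrix at most $BI_n$. For every $p\ge2$,*
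$$
\|U'V-EU'V\|_p\le C_pB\sqrt n,
$$
*where $C_p$ depends only on $p$.*

**Proof** We have $U'V=|(U+V)/2|^2-|(U-V)/2|^2$, and both vectors $(U\pm V)/2$ have covariance at most $BI_n$. It is therefore enough to treat $U=V$. We may also assume that $p$ is an even integer. Diagonalizing the covariance gives, in distribution,
$$
|U|^2-E|U|^2=\sum_{i=1}^n\lambda_i(g_i^2-1),\qquad 0\le\lambda_i\le B,
$$
with independent standard normal $g_i$. Expand the $p$th power of this sum. A term in which some index occurs exactly once has mean zero. Every other term involves at most $p/2$ distinct indices, so there are at most $(p/2)^pn^{p/2}$ of them. By Hölder's inequality, each has mean at most $B^pE(g_1^2-1)^p$. ■

## B Proofs of main results

### B.1 Proof of Theorem 1

By (9), every column of $Z$ has covariance at most $BI_n$. So does $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)'$. Also $EZ'\varepsilon=0$, because $\varepsilon_t$ is independent of $Z_t$. Applying Lemma 2 to each entry and then (8), we obtain for every $p\ge2$
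$$
\|H-EH\|_p\le Kd\sqrt n,\qquad \|Z'\varepsilon\|_p\le K\sqrt{dn}. \tag{11}
$$

$1^0$. We first bound the inverse of $H$.

**Lemma 3** *If $n\ge2d^4$, then $\|H^{-1}\|_p\le K/n$ for every $p\ge2$.*

**Proof** The rows $Z_t'$ with $t>d$ contain no replaced entries, so (9) gives $EH\succeq(n-d)B^{-1}I_d\succeq n(2B)^{-1}I_d$. Put $D=H-EH$. Then
$$
|H^{-1}|\le\frac{4B}n+\Big(\frac{4B|D|}n\Big)^4.
$$
Indeed, if $|D|\le n/(4B)$, then $H\succeq n(4B)^{-1}I_d$ and the first term suffices. Otherwise the second term exceeds one, while $|H^{-1}|\le1$ always. By (11),
$$
\|H^{-1}\|_p\le\frac{4B}n+\Big(\frac{4B\|D\|_{4p}}n\Big)^4\le K\Big(\frac1n+\frac{d^4}{n^2}\Big)\le\frac Kn.\qquad ■
$$

$2^0$. Let $\theta=(\phi_1,\dots,\phi_d)'$. By (1),
$$
y=Z\theta+\varepsilon+u,\qquad u_t=\sum_{j>\min\{d,t-1\}}\phi_jX_{t-j}.
$$
(If the entries $X_s$ with $s\le0$ are retained, the sum is over $j>d$.) Lemma 1 gives $Eu_t^2\le K\rho^{-2d-2}$ for $t>d$, and $Eu_t^2\le K$ for $t\le d$. Each $u_t$ is centered Gaussian, so $\|u_t\|_{2q}\le K\|u_t\|_2$. Hence, by (8),
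$$
\|u\|_{2q}\le K\big(\sqrt n\,\rho^{-d-1}+\sqrt d\big).
$$

$3^0$. From (4),
$$
\hat\theta-\theta=H^{-1}(Z'\varepsilon-\theta)+H^{-1}Z'u. \tag{12}
$$
Since $Z'Z\preceq H$, we have $|H^{-1}Z'|^2=|H^{-1}Z'ZH^{-1}|\le|H^{-1}|$. Also $|\theta|\le1/l$ by (10). The Cauchy–Schwarz inequality, together with (11) and the two preceding steps, gives
$$
\|\hat\theta-\theta\|_q\le\|H^{-1}\|_{2q}\big(\|Z'\varepsilon\|_{2q}+|\theta|\big)+\|H^{-1}\|_q^{1/2}\|u\|_{2q}\le K\Big(\sqrt{\frac dn}+\rho^{-d-1}\Big).
$$
By (10), the remaining coordinates of $\hat\phi-\phi$ have norm at most $l^{-1}\rho^{-d-1}$. This proves (5). ■

### B.2 Proof of Theorem 2

We use the sign perturbations of GZ, but compare them one coordinate at a time, by the method of Assouad (1983).

$1^0$. Let the integer $N\ge1$ and the number $\beta>0$ satisfy
$$
n\beta^2\le1,\qquad \beta\sum_{j=1}^N\rho^j\le1. \tag{13}
$$
Put $c=\min\{1-1/L,\ 1/l-1,\ 1/(4L)\}$. For $\omega\in\{-1,1\}^N$ let
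$$
\Phi_\omega(z)=1-c\beta\sum_{j=1}^N\omega_jz^j.
$$
On $|z|\le\rho$ we have $|\Phi_\omega-1|\le c$, and so $1/L\le|\Phi_\omega|\le1/l$. Thus $\Psi=1/\Phi_\omega$ defines a unit variance process in $\mathcal H$. Denote its spectral density by $f_\omega$, and the density of its first $n$ observations by $p_\omega$.

$2^0$. Suppose that $\omega$ and $\eta$ differ only in coordinate $j$. On the unit circle, $|\ln|\Phi_\omega/\Phi_\eta||\le2c\beta L\le\beta/2$. Squaring and normalizing the variance each double this bound, so $|\ln(f_\omega/f_\eta)|\le2\beta$.

Consequently, a linear change of variables turns the two covariance matrices into $I_n$ and $\mathrm{diag}(e^{2s_1},\dots,e^{2s_n})$, with $|s_i|\le\beta$. Direct integration and the inequality $\cosh s\le e^{s^2/2}$ give
$$
\int\sqrt{p_\omega p_\eta}=\prod_{i=1}^n(\cosh s_i)^{-1/2}\ge e^{-n\beta^2/4}\ge e^{-1/4}.
$$
By the Cauchy–Schwarz inequality, $\int\min\{p_\omega,p_\eta\}\ge\frac12\big(\int\sqrt{p_\omega p_\eta}\big)^2\ge\frac14$. Since $(x-a)^2+(x+a)^2\ge2a^2$, every estimator satisfies
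$$
E_\omega(\hat\phi_j-c\beta\omega_j)^2+E_\eta(\hat\phi_j-c\beta\eta_j)^2\ge c^2\beta^2/2.
$$
Averaging over $\omega$ and summing over $j$, we obtain $\mathcal R_m^*\ge c\beta\sqrt N/2$.

$3^0$. By assumption $d_*\ge1$, so $d_*\ge\ln n/(4\ln\rho)$. Also $\rho^{d_*}\le\sqrt n$. The choice $N=d_*$, $\beta=(1-1/\rho)n^{-1/2}$ satisfies (13) and gives (6).

If $n\ge d_*^4$, take instead $\beta=n^{-1/2}$ and $N=\max\{1,\lfloor d_*/2\rfloor\}\ge d_*/3$. For $d_*=1$, condition (13) holds because $\rho\le\sqrt n$. For $d_*\ge2$, it holds because $N\rho^N\le n^{1/4}n^{1/4}$. This proves the second assertion. ■

### B.3 Proof of Theorem 3

Let $m=\lfloor n/2\rfloor$ and $\Delta=\hat\theta-\theta$. Since $m\ge2d^4$, Theorem 1 gives
$$
\|\Delta\|_4\le K\big(\rho^{-d-1}+\sqrt{d/n}\big).
$$
The innovation $\varepsilon_{n+1}$ is independent of the past, so Lemma 1 yields
$$
\big[E(\hat X_{n+1}-X_{n+1})^2-\sigma^2\big]^{1/2}=\Big\|\Delta'Z_{n+1}-\sum_{j>d}\phi_jX_{n+1-j}\Big\|_2\le\|\Delta'Z_{n+1}\|_2+K\rho^{-d-1}.
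$$

Use the moving average representation to write $Z_{n+1}=U+V$, where $U$ contains the innovations after time $m$ and $V$ contains the others. Then $U$ is independent of $(\Delta,V)$, and $\mathrm{Cov}(U)\preceq\mathrm{Cov}(Z_{n+1})\preceq BI_d$. Since $n-m\ge2d$, the entries of $V$ involve only coefficients $\psi_k$ with $k>d$. These entries are Gaussian, so (8) and (10) give $\|V\|_4\le K\sqrt d\,\rho^{-d-1}$. Therefore
$$
\|\Delta'Z_{n+1}\|_2\le\sqrt B\,\|\Delta\|_2+\|\Delta\|_4\|V\|_4\le K\|\Delta\|_4\big(1+\sqrt d\,\rho^{-d-1}\big).
$$
Combining the three displays proves (7). The last assertion follows from $\rho^{-2d_*-2}\le1/n$ and $d_*\le n$. ■

## C Proof of Proposition 1

Splitting the Gram matrix into blocks of rows is a device used by Bhansali and Papangelou (1991) and Ing and Wei (2003). Steps $2^0$ and $3^0$ adapt the distance argument and the Gaussian test vector of Sankar, Spielman and Teng (2006).

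$1^0$. Let $m=\lfloor n/d\rfloor-1$. For $i=1,\dots,d$, let $W_i$ be the $m\times d$ matrix formed by rows $i+d,i+2d,\dots,i+md$ of $Z$. Its entries are distinct observations, so by (9) their joint covariance is at least $B^{-1}I_{md}$. In particular $W_i$ has a density, and since $m\ge d$, the matrix $A_i=(W_i'W_i)^{-1}$ exists almost surely.

We have $Z'Z\succeq\sum_iW_i'W_i$. The inequality between harmonic and arithmetic means then gives
$$
|(Z'Z)^{-1}|\le\Big(\sum_{i=1}^d|A_i|^{-1}\Big)^{-1}\le d^{-2}\sum_{i=1}^d|A_i|.
$$
It remains to show that $\|A_i\|_p\le8Bd/n$. We drop the index $i$.

$2^0$. In distribution, $\sqrt B\,W=G+Y$, where $G$ has independent standard normal entries and $Y$ is independent of $G$. The number $1/A_{11}$ is the squared distance from the first column of $W$ to the span of the other columns.

Condition on $Y$ and on the other columns of $G$. Then $B/A_{11}$ is a noncentral $\chi^2$ variable with $k=m-d+1$ degrees of freedom, and so is stochastically at least $\chi_k^2$. Now $k-2p\ge n/d-4p\ge n/(2d)$, and
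$$
E(\chi_k^2)^{-p}=\prod_{j=1}^p(k-2j)^{-1}\le(2d/n)^p.
$$
Hence $EA_{11}^p\le(2Bd/n)^p$. Multiplying $W$ on the right by a fixed orthogonal matrix preserves the form of the decomposition, so
$$
E(v'Av)^p\le(2Bd/n)^p|v|^{2p},\qquad v\in\mathbf R^d.
$$

$3^0$. Let $g$ be a standard normal vector in $\mathbf R^d$, independent of $A$. If $w$ is a unit leading eigenvector of $A$, then $g'Ag\ge|A|(g'w)^2$, and $g'w$ is standard normal given $A$. Thus
$$
E|A|^p\,Eg_1^{2p}\le E(g'Ag)^p\le(2Bd/n)^pE|g|^{2p}.
$$
Finally, since $d\le p$,
$$
\frac{E|g|^{2p}}{Eg_1^{2p}}=\prod_{j=0}^{p-1}\frac{d+2j}{1+2j}\le\prod_{j=0}^{p-1}\frac{d+j}{1+j}=\binom{d+p-1}p\le4^p.
$$
Therefore $\|A\|_p\le8Bd/n$. ■
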